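# q-ary Compressive Sensing with Designed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $q$-ary compressive sensing, each measurement reports which of $q$ linear forms of the signal is largest, and the decoder adds up the winning forms. With Gaussian matrices, recovering a unit vector of $\mathbb R^d$ to accuracy $\epsilon$ takes order $d/\epsilon^2$ bits. We ask how many bits the same decoder needs when the matrices can be chosen freely. For uniform recovery, with $q$ fixed and large enough and $d\to\infty$, the answer is
$$\Theta\Big(\frac d\epsilon\log\frac1\epsilon\Big).$$
A random tight frame attains this rate and tolerates adversarial errors. The matching lower bound holds for all matrices. For $q=2$, no choice of matrices improves on $d/\epsilon^2$.

## 1 Introduction

The accuracy of reconstruction from quantized measurements depends on the measurements and on the decoder. The simplest decoders are linear: they add up one vector per measurement. For memoryless quantization of redundant measurements, their error typically decays like the inverse square root of the redundancy. Decoders that enforce consistency with the data achieve the inverse of the redundancy [1].

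Both behaviors occur in 1-bit compressive sensing. For a unit vector in $\mathbb R^d$, the decoder of Plan and Vershynin [2] reaches accuracy $\epsilon$ from order $d/\epsilon^2$ Gaussian bits [3]. Consistent and iterative decoders need $d/\epsilon$ bits up to logarithmic factors, and order $d/\epsilon$ is necessary [4, 5, 6].

Mroueh and Rosasco [7] extended the decoder of [2] to measurements taking $q$ values. They found that the error from $m$ Gaussian measurements is controlled by the bit budget $m\log q$. Recently, Chen, Li, Liu and Wei [8] studied a phaseless variant with independent random projections and general codebooks. They obtained errors inversely proportional to $m$, using consistent estimators or global minimizers of a softmax loss.

In this paper we keep the measurements and the decoder of [7], and ask **which matrices make the best use of the bit budget**. Dependent matrices turn out to reduce the cost from $d\epsilon^{-2}$ to $d\epsilon^{-1}\log(1/\epsilon)$. Up to the logarithm, a single back-projection then matches the best possible 1-bit scheme with any decoder. Our main result is that this cost, including the logarithm, cannot be lowered. To our knowledge, neither bound was known.

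## 2 q-ary Sensing with Designed Matrices

Section 2.1 defines the problem. Sections 2.2 and 2.3 state the noiseless and noisy guarantees, and Section 2.4 outlines the proofs, which are given in Section 3. Throughout, $c,C$ are positive absolute constants, $g\sim\mathcal N(0,I_d)$, and $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$.

### 2.1 Sensing and Recovery

Let $s_0,\dots,s_{q-1}\in\mathbb R^{q-1}$ be the unit vertices of a regular simplex centered at the origin. Let $K\subset\mathbb R^d$ be closed and invariant under multiplication by real scalars. Examples are $\mathbb R^d$ and the set of $s$-sparse vectors.

**Definition 1 (Design and Decoder).** A *design* is a nonzero tuple $W=(W_1,\dots,W_m)$ of $(q-1)\times d$ matrices. As in [7], the measurements of $x$ and the reconstruction are
$$y_i\in\arg\max_a\langle s_a,W_ix\rangle,\qquad \xi=\frac1m\sum_{i=1}^mW_i^\top s_{y_i},\qquad \hat x\in\arg\max_{u\in K\cap\mathbb B^d}\langle\xi,u\rangle .$$
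The *uniform error* $\operatorname{err}(W,K)$ is the supremum of $\|\hat x-x\|$ over unit vectors $x\in K$ and all ways of breaking ties. We write $\operatorname{err}(W)=\operatorname{err}(W,\mathbb R^d)$.

**Remark 1 (Connection to Minkowski Sums).** Put $v_{ia}=W_i^\top s_a$. Any $q$ vectors with zero sum arise in this way. Define
$$P_i=\operatorname{conv}\{v_{ia}\}_a,\qquad h_i(x)=\max_a\langle v_{ia},x\rangle,\qquad P=\sum_iP_i,\qquad h=\sum_ih_i.$$
Then $h$ is the support function of $P$, and $m\xi=\nabla h(x)$ almost everywhere. We are therefore asking how well a Minkowski sum of $m$ polytopes, each with at most $q$ vertices, can imitate a ball in the sense of its normals. For $q=2$ these sums are zonotopes, whose approximation properties in Hausdorff distance are classical [9].

**Remark 2 (Gaussian Matrices).** Let the $W_i$ be independent standard Gaussian matrices, and fix a unit vector $x$. Then $\langle\xi,x\rangle$ concentrates at a value of order $\sqrt{\log q}$, while the projection of $\xi$ on $x^\perp$ is Gaussian with covariance $I/m$. Thus, for $K=\mathbb R^d$, accuracy $\epsilon$ requires $m\log q\gtrsim d/\epsilon^2$, even for one signal.

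**Definition 2 (Frame Design).** Let $k\ge1$ be an integer with $mk\ge d$ and $\alpha:=6q^{-1/k}\le1$. Let $c_0,\dots,c_{q-1}\in\mathbb R^k$ list an $\alpha$-net of the unit sphere of size at most $(3/\alpha)^k$, the negatives of its points, and zeros as needed. Draw a uniformly random $mk\times d$ matrix $U$ with orthonormal columns, and let $U_i$ be $\sqrt m$ times its $i$-th block of $k$ rows. Define $W_i$ by $W_i^\top s_a=U_i^\top c_a$.

Each measurement quantizes the direction of one block of a tight frame. This is a redundant, scale-invariant form of product quantization [10].

### 2.2 Recovery Guarantees: Noiseless Case

**Theorem 1.** *Let $0<\epsilon\le1/140$.*

*(i) For every $q\ge2$ there is $d_0(q,\epsilon)$ such that, for $d\ge d_0$, every design with $\operatorname{err}(W)\le\epsilon$ satisfies*
$$m\log q\ \ge\ c\,\frac d\epsilon\log\frac1\epsilon .$$

*(ii) If $C\epsilon^{-1}\log(1/\epsilon)\le\log q\le d$, there is a design with $\operatorname{err}(W)\le\epsilon$ and*
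$$m\log q\ \le\ C\,\frac d\epsilon\log\frac1\epsilon .$$

Part (ii) follows from a bound for general signal sets.

**Theorem 2.** *Let $\omega=w((K-K)\cap S^{d-1})$ and $t>0$. With probability at least $1-4e^{-t^2}$, the frame design satisfies*
$$\operatorname{err}(W,K)\le C\Big(\frac{\omega^2+t^2}{mk}+\frac1k+q^{-1/k}\Big).\tag{1}$$

Two further bounds treat small alphabets and finite dimensions.

**Proposition 1.** *If $\operatorname{err}(W)\le\epsilon\le1/140$ and $d\ge\epsilon^{-2}$, then $m(q-1)^2\ge c\,d/\epsilon^2$.*

**Proposition 2.** *For $d\ge2$, every design and every integer $1\le j\le m$,*
$$\operatorname{err}(W)\ge c\,(j/m)^2q^{-j/(d-1)}.$$
*In particular, $\operatorname{err}(W)\ge c\,(d/(m\log q))^2$ whenever $\log q\le d\le m\log q$.*

We make five comments.

First, Proposition 1 shows that the improvement is a $q$-ary phenomenon. With one bit per measurement, every design needs order $d/\epsilon^2$ bits.

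Second, recovering all signals is much more expensive than recovering one. For a fixed unit vector $x$, $K=\mathbb R^d$ and $m=\lceil d/k\rceil$, we show in Section 3.1 that the frame design gives
$$\mathbb E\|\hat x-x\|\le2\sqrt{2/k}+12q^{-1/k}.\tag{2}$$
With $k\asymp\epsilon^{-2}$, this uses only $O(d\log(1/\epsilon))$ bits. The lower bound must therefore locate exceptional signals.

Third, the lower bound is a property of the decoder. We also show in Section 3.1 that $O(d\log(1/\epsilon))$ bits from the frame design determine every unit vector to within $\epsilon$.

Fourth, for $s$-sparse signals one has $\omega^2\le Cs\log(ed/s)$. With $q$ as in Theorem 1(ii), Theorem 2 gives accuracy $\epsilon$ from
$$C\big(d+\epsilon^{-1}s\log(ed/s)\big)\log(1/\epsilon)$$
bits. Conversely, $c\,s\,\epsilon^{-1}\log(1/\epsilon)$ bits are necessary for small $\epsilon$ and large $s$ (Section 3.3). For $\epsilon\le s/d$, these bounds differ only by the factor $\log(ed/s)$. We claim no improvement for budgets below $d$ bits.

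Finally, Theorem 1(i) fixes $q$ before letting $d$ grow. Some restriction is necessary, since one measurement suffices when $q\ge(C/\epsilon)^d$. When $q$ grows with $d$, Proposition 2 still excludes exponential decay of the error as long as $\log q\le d$, but we do not know the exact rate. We also do not determine the smallest alphabet for which Theorem 1(ii) holds.

### 2.3 Recovery Guarantees: Noisy Case

The frame design tolerates an adversary who knows both the signal and the matrices.

**Theorem 3.** *With probability at least $1-4e^{-t^2}$, the following holds for all unit vectors $x\in K$ and all $\tau\in[0,1]$. If at most $\tau m$ of the symbols $y_i$ are changed arbitrarily, then $\|\hat x-x\|$ is at most the right side of (1) plus $C\tau$.*

### 2.4 Elements of the Proofs

For the upper bound, the blocks $U_ix$ have nearly equal norms. Such statements are known as metric uncertainty relations [11, 12]. Because the frame is tight, the reconstruction error is *quadratic* in the deviation of these norms, and this gives the improved rate.

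For the lower bound, we smooth $h$ and minimize a penalized difference between it and the norm. At the minimizer we take long steps along the edges of each $P_i$. Summands that overlap strongly with $P_i$ respond only linearly to such a step, whereas the norm responds quadratically. Hence strongly overlapping pairs carry only an $O(\epsilon)$ fraction of the squared norm of the Hessian. This forces the individual measurements to be stable under noise at every scale between $\epsilon$ and $1$. Each dyadic scale then costs order $d/\epsilon$ bits.

We borrow two tools. One is the positive correlation of Hessians of convex functions, as in Hu's inequality [13]. The other is the Brownian representation of entropy familiar from proofs of logarithmic Sobolev inequalities [14].

## 3 Proofs

### 3.1 The Frame Design

Let $T=(K-K)\cap S^{d-1}$. For a unit vector $x$, write
$$x_i=U_ix,\qquad \eta_i(x)=\big|\|x_i\|-1\big|,\qquad \eta(x)^2=\frac1m\sum_i\eta_i(x)^2,$$
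and put $\eta_*=\sup_T\eta$. Recall that $\frac1m\sum_iU_i^\top U_i=I$.

**Lemma 1.** *We have $\mathbb E\,\eta(x)^2\le2/k$. With probability at least $1-4e^{-t^2}$,*
$$\eta_*\le\sqrt{2/k}+C(\omega+t)/\sqrt{mk}.$$

*Proof.* The variable $\|x_i\|^2$ is a scaled beta variable with mean $1$ and variance at most $2/k$. Since $\eta_i(x)\le|\|x_i\|^2-1|$, the first claim follows.

Next, $\eta(x)=\phi(Ux)$, where $\phi$ is the distance to a product of spheres and hence is 1-Lipschitz. We follow Schechtman [15]. For unit vectors $x,x'$, set $p=(x+x')/2$ and $p'=(x-x')/2$, which are orthogonal. Given $Up$, the vector $Up'$ is uniform on a sphere of radius $\|p'\|$. The increment
$$\eta(x)-\eta(x')=\phi(Up+Up')-\phi(Up-Up')$$
is an odd, 2-Lipschitz function of $Up'$. By concentration on the sphere, its sub-Gaussian norm is at most $C\|x-x'\|/\sqrt{mk}$.

Talagrand's comparison theorem [16, Sections 8.5–8.6] now bounds the oscillation of $\eta$ on $T$ by $C(\omega+t)/\sqrt{mk}$, with probability at least $1-2e^{-t^2}$. Concentration of $\eta$ at one point of $T$ completes the proof. ∎

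**Proof of Theorems 2 and 3.** Fix a unit vector $x\in K$. Put $n_i=x_i/\|x_i\|$, or $n_i=c_{y_i}$ if $x_i=0$. Then $\|c_{y_i}-n_i\|\le\alpha$, and
$$\langle\xi,x\rangle\ge\frac1m\sum_i\|x_i\|-\alpha=1-\frac{\eta(x)^2}2-\alpha .$$

Let $z\perp x$ be a unit vector with $\operatorname{span}(x,z)\subset K-K$. Since $\sum_i\langle x_i,z_i\rangle=0$,
$$\langle\xi,z\rangle\le\alpha+\frac1m\sum_i(1-\|x_i\|)\langle n_i,z_i\rangle .$$
With $u^\pm=(x\pm z)/\sqrt2$, we claim that
$$|\langle n_i,z_i\rangle|\le3\big(\eta_i(x)+\eta_i(z)+\eta_i(u^+)+\eta_i(u^-)\big).$$
If $\eta_i(x)$ or $\eta_i(z)$ exceeds $1/2$, this follows from $\|z_i\|\le1+\eta_i(z)$. Otherwise it follows from $2\langle x_i,z_i\rangle=\|u_i^+\|^2-\|u_i^-\|^2$, together with $\|x_i\|\ge1/2$ and $\|u_i^+\|+\|u_i^-\|\le3$. By Cauchy–Schwarz, $\langle\xi,z\rangle\le\alpha+12\eta_*^2$.

Changing the symbols in a set $S$ of size at most $\tau m$ changes $\langle\xi,u\rangle$, for $u\in T$, by at most
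$$\frac2m\sum_{i\in S}(1+\eta_i(u))\le2\tau+2\sqrt\tau\,\eta_*\le3\tau+\eta_*^2 .$$
The corrupted vector $\xi'$ therefore satisfies $\langle\xi',x\rangle\ge1-b$ and $\langle\xi',z\rangle\le b$, where $b=\alpha+3\tau+13\eta_*^2$.

Suppose $b\le1/2$ and $\hat x\ne x$. Then $\hat x=x\cos\theta+z\sin\theta$ for some $z$ as above and some $\theta\in(0,\pi)$. The inequality $\langle\xi',\hat x\rangle\ge\langle\xi',x\rangle$ gives $\tan(\theta/2)\le2b$, so $\|\hat x-x\|\le4b$. This bound is trivial when $b>1/2$. Lemma 1 finishes the proof. ∎

**Proof of Theorem 1(ii).** Let $C_0\ge2$ be the constant in (1). Use $\omega^2\le d$ and $t=2$, and choose
$$k=\Big\lfloor\frac{\log q}{\log(3C_0/\epsilon)}\Big\rfloor,\qquad m=\Big\lceil\frac{15C_0d}{\epsilon k}\Big\rceil .$$
The hypothesis gives $3C_0/\epsilon\le k\le d$. Each of the three terms of (1) then contributes at most $\epsilon/3$, and $m\log q\le60C_0\,d\,\epsilon^{-1}\log(3C_0/\epsilon)$. ∎

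**Proof of the second and third comments.** Let $K=\mathbb R^d$. Tightness of the frame gives $\|\xi-x\|\le\alpha+\eta(x)$. Since $\|\hat x-x\|\le2\|\xi-x\|$, Lemma 1 yields (2).

Now take $k$ and $mk/d$ to be large constants, so that $\eta_*$ is a small constant. Given a plane with orthonormal basis $x,z$, averaging provides an $i$ with $\eta_i\le2\eta_*$ at each of $x,z,u^+,u^-$. This $U_i$ is nearly isometric on the plane. Two unit vectors in the plane with the same symbol $y_i$ are therefore within $C\alpha$ of each other. Take $q=\lceil C/\epsilon\rceil^k$. ∎

### 3.2 The Lower Bound

Write $\Delta_zF(x)=F(x+z)+F(x-z)-2F(x)$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**Lemma 2.** *Let $\operatorname{err}(W)\le\epsilon\le1/140$, and put $\delta=7\epsilon\le1/20$. After multiplying $W$ by a positive scalar, $h-\|\cdot\|$ is $\delta$-Lipschitz.*

*Proof.* Normalize so that $\max_{S^{d-1}}h=1$. For almost every unit vector $x$, the radial part of $\nabla h(x)$ is $h(x)>0$, and $\hat x=\nabla h(x)/\|\nabla h(x)\|$. The error bound implies that the tangential part has norm at most $2\epsilon h(x)\le2\epsilon$. Hence $h\ge1-2\pi\epsilon$ on the sphere, and $\|\nabla h(x)-x\|\le7\epsilon$ almost everywhere on it. Conclude by homogeneity. ∎

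**Proof of Theorem 1(i).** Rescale so that $h-\sqrt d\,\|\cdot\|$ is $\delta\sqrt d$-Lipschitz, and discard any zero matrices. Below, $M$ denotes positive constants depending only on $q$ and $\delta$.

Let $r_i=\max_a\|v_{ia}\|$. Then
$$\sum_ir_i\le6d,\qquad\sum_ir_i^2\le16d.\tag{3}$$
The first bound follows from $r_i/\sqrt{2\pi}\le\mathbb Eh_i(g)$ and $\mathbb Eh(g)\le2d$. For the second, choose $v_i\in P_i$ of norm $r_i$. Since $0\in P_i$, every sum $\sum_i\pm v_i$ lies in $P-P\subset4\sqrt d\,\mathbb B^d$. Average the squared norm over the signs.

**Step 1: Smoothing.** Put $\beta=30\delta^{-2}\log q$ and
$$f_i(x)=\frac{r_i}\beta\log\sum_ae^{\beta\langle v_{ia},x\rangle/r_i},\qquad p_{ia}(x)=\frac{e^{\beta\langle v_{ia},x\rangle/r_i}}{\sum_be^{\beta\langle v_{ib},x\rangle/r_i}},\qquad f=\sum_if_i .$$
By (3), $0\le f-h\le\delta^2d$.

Let $\mathcal E_i$ be the set of triples $e=(i,a,b)$ with $a<b$. Set $u_e=(v_{ia}-v_{ib})/r_i$ and $\pi_e=p_{ia}p_{ib}$. Then $\|u_e\|\le2$, and
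$$\nabla f_i=\sum_ap_{ia}v_{ia},\qquad\nabla^2f_i=\beta r_i\sum_{e\in\mathcal E_i}\pi_e\,u_eu_e^\top.\tag{4}$$

For $\mu\in\mathbb R^d$, define
$$F_i(\mu)=\mathbb Ef_i(\mu+g),\qquad A_i(\mu)=\nabla^2F_i(\mu),\qquad \kappa(\mu)=(1+\|\mu\|^2/d)^{-1/2},$$
and put $F=\sum_iF_i$ and $A=\sum_iA_i$. We claim that, for $d\ge2/\delta^2$, every $\mu$, and $X=\mu+g$,
$$\mathbb E\|\nabla f(X)-\kappa X\|^2\le16\delta^2d.\tag{5}$$

For a unit vector $z$ and $t=\delta\sqrt d$, convexity gives
$$\langle\nabla f(x),z\rangle\le\frac{f(x+tz)-f(x)}t\le\sqrt d\,\frac{\langle x,z\rangle}{\|x\|}+\delta\sqrt d\Big(2+\frac{\sqrt d}{2\|x\|}\Big).$$
Since $\mathbb E\|X\|^{-2}\le1/(d-2)$, the $L^2$ distance from $\nabla f(X)$ to $\sqrt dX/\|X\|$ is at most $3\delta\sqrt d$. Moreover,
$$\mathbb E\Big\|\frac{\sqrt dX}{\|X\|}-\kappa X\Big\|^2=\kappa^2\,\mathbb E\Big(\sqrt{\mathbb E\|X\|^2}-\|X\|\Big)^2\le2\operatorname{Var}\|X\|\le2.\tag{6}$$
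This proves (5).

The degree-one Hermite component of $\nabla f(\mu+g)$ is $Ag$. Hence (5) implies
$$\|A-\kappa I\|_F\le4\delta\sqrt d,\tag{7}$$
and the components of degree at least two have total squared norm at most $16\delta^2d$.

**Step 2: Separating the overlaps.** By (4),
$$A_i(\mu)=\sum_{e\in\mathcal E_i}w_e(\mu)\,u_eu_e^\top,\qquad 0\le w_e(\mu)\le\beta r_i .$$
Also $w_e(0)\ge r_i/M$, because with probability at least $1/2$ all $q$ variables $|\langle v_{ia},g\rangle|/r_i$ are at most $\sqrt{2q}$. Define
$$\rho_{ij}=\max\{|\langle u_e,u_{e'}\rangle|:e\in\mathcal E_i,\ e'\in\mathcal E_j\}.$$
Then $\langle A_i(0),A_j(0)\rangle\ge r_ir_j\rho_{ij}^2/M$, so (7) gives
$$\sum_{i,j}r_ir_j\rho_{ij}^2\le Md.\tag{8}$$

Fix $\gamma\in(0,1/2)$, to be chosen later. Given $L\ge1$, call an ordered pair $(i,j)$

- *far* if $L\rho_{ij}\le\gamma$,
- *near* if $L\rho_{ij}\ge1/\gamma$,
- *intermediate* otherwise.

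For $L=\gamma^{-2n}$ with $n=1,\dots,\lceil1/\gamma\rceil$, the sets of intermediate pairs are disjoint. Fix one of these values of $L$ for which
$$\sum_{\text{intermediate}}r_ir_j\rho_{ij}^2\le M\gamma d.\tag{9}$$
Since $\rho_{ii}\ge1$, diagonal pairs are not far. From now on, $o(\cdot)$ refers to $d\to\infty$ with $q,\delta,\gamma$ fixed, uniformly over designs. Note that $L$ stays bounded in this limit.

**Step 3: Choosing a base point.** We find $\mu$ with $\|\mu\|^2\le d$ at which
$$\|A\|_F^2-\sum_{\text{far}}\langle A_i,A_j\rangle\le17\delta d+M\gamma d+o(d).\tag{10}$$

Let $\Phi(\mu)=\sqrt d\sqrt{d+\|\mu\|^2}$. For large $d$,
$$|F-\Phi|\le\delta^2d+\delta\Phi+\sqrt d\le2\delta\Phi\le2\delta d+\delta\|\mu\|^2 .$$
The function $F-\Phi+5\delta\|\cdot\|^2$ therefore has a global minimizer $\mu$. Comparison with the origin gives $\|\mu\|^2\le d$.

Evaluate $A_i$, $w_e$ and $\kappa$ at this $\mu$ from now on. Since $1/\sqrt2\le\kappa\le1$, (7) gives
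$$\|A\|_F\le1.2\sqrt d,\qquad d/2\le\operatorname{tr}A\le1.2\,d.\tag{11}$$

By minimality, $\Delta_zF(\mu)\ge\Delta_z\Phi(\mu)-10\delta\|z\|^2$ for every $z$. We have
$$\nabla^2\Phi(\mu)=\kappa\Big(I-\frac{\mu\mu^\top}{d+\|\mu\|^2}\Big),$$
and the third directional derivatives of $\Phi$ are $O(d^{-1/2})$. Taking $z=Lu_e$ and summing over all $e$,
$$\Sigma:=L^{-2}\sum_ew_e\,\Delta_{Lu_e}F(\mu)\ge(\kappa-10\delta)\operatorname{tr}A-o(d).\tag{12}$$
Here the rank-one part of $\nabla^2\Phi$ costs at most $\|A\|_F=o(d)$.

To bound $\Sigma$ from above, take $e\in\mathcal E_i$ and $z=Lu_e$, and consider each $\Delta_zF_j(\mu)$ separately.

- If $(i,j)$ is far, then $p_{ja}(x+tz)\le e^{\beta\gamma}p_{ja}(x)$ for $|t|\le1$. By (4), $\Delta_zF_j(\mu)\le e^{2\beta\gamma}z^\top A_jz$.
- If $(i,j)$ is intermediate, (4) gives $\Delta_zF_j(\mu)\le Mr_jL^2\rho_{ij}^2$.
- If $(i,j)$ is near, we use that $\nabla F_j$ takes values in $P_j$. Thus
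$$\Delta_zF_j(\mu)\le\max_{a,b}\langle v_{ja}-v_{jb},z\rangle\le r_jL\rho_{ij}\le\gamma\,r_jL^2\rho_{ij}^2 .$$

Summing these bounds and using (8), (9) and (11),
$$\Sigma\le\sum_{\text{far}}\langle A_i,A_j\rangle+M\gamma d .$$
Together with (12), this bounds the left side of (10) by
$$\langle A,A-\kappa I\rangle+10\delta\operatorname{tr}A+M\gamma d+o(d).$$
By (7) and (11), the first two terms sum to at most $16.8\,\delta d$. This proves (10).

**Step 4: Stability under noise.** Let $g_\theta$ be a standard Gaussian vector with correlation $\theta$ to $g$. Define
$$G_{ij}(\theta)=\mathbb E\langle\nabla^2f_i(\mu+g),\nabla^2f_j(\mu+g_\theta)\rangle,$$
$$V_i(t)=\tfrac12\,\mathbb E\|\nabla f_i(\mu+g)-\nabla f_i(\mu+g_{1-t})\|^2 ,$$
and define $V(t)$ in the same way from $f$. By convexity, $G_{ij}\ge0$. Also $G_{ij}(0)=\langle A_i,A_j\rangle$.

The Gaussian interpolation identity
$$\frac d{d\theta}\,\mathbb E\,\varphi(g)\psi(g_\theta)=\mathbb E\langle\nabla\varphi(g),\nabla\psi(g_\theta)\rangle\tag{13}$$
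gives $V_i(t)=\int_{1-t}^1G_{ii}$ and $V(t)=\int_{1-t}^1\sum_{i,j}G_{ij}$. On the other hand, the Hermite expansion from Step 1 gives
$$V(t)\le t\|A\|_F^2+16\delta^2d.$$

For $e=(i,a,b)$,
$$\nabla\pi_e=\frac{\beta\pi_e}{r_i}\sum_lp_{il}\big((v_{ia}-v_{il})+(v_{ib}-v_{il})\big).$$
Hence $|\langle\nabla\pi_e(x),\nabla\pi_{e'}(x')\rangle|\le4\beta^2\rho_{ij}$ for $e\in\mathcal E_i$, $e'\in\mathcal E_j$ and all $x,x'$. By (4) and (13), $|G_{ij}'|\le Mr_ir_j\rho_{ij}^3$. Far pairs have $\rho_{ij}\le\gamma$, so (8) yields
$$\sum_{\text{far}}G_{ij}(\theta)\ge\sum_{\text{far}}\langle A_i,A_j\rangle-M\gamma d .$$

Discard the off-diagonal pairs that are not far, whose contributions are nonnegative. Then
$$\sum_iV_i(t)\le t\Big(\|A\|_F^2-\sum_{\text{far}}\langle A_i,A_j\rangle+M\gamma d\Big)+16\delta^2d .$$
Apply (10), choosing first $\gamma$ small and then $d$ large, both in terms of $q$ and $\delta$. We obtain
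$$\sum_iV_i(t)\le20\delta td+16\delta^2d\qquad(0\le t\le1).\tag{14}$$

**Step 5: Counting bits.** Fix $i$. Let $B$ be a standard Brownian motion in $\mathbb R^d$ with filtration $\mathcal F_\theta$, and put
$$\Pi_a(\theta)=\mathbb E[p_{ia}(\mu+B_1)\mid\mathcal F_\theta],\qquad Z_a(\theta)=\mathbb E[\nabla p_{ia}(\mu+B_1)\mid\mathcal F_\theta].$$
Then $d\Pi_a=\langle Z_a,dB\rangle$, $\sum_aZ_a=0$ and $\|Z_a\|\le2\beta\Pi_a$. The entropy of $(\Pi_a)_a$ lies in $[0,\log q]$, so Itô's formula gives
$$\log q\ge\frac12\int_0^1J(\theta)\,d\theta,\qquad J(\theta)=\mathbb E\sum_a\frac{\|Z_a(\theta)\|^2}{\Pi_a(\theta)} .$$

Let $\bar v=\sum_a\Pi_av_{ia}$. By (4), $\operatorname{tr}A_i=\mathbb E\sum_a\langle v_{ia}-\bar v,Z_a\rangle$ at every time $\theta$. Cauchy–Schwarz and the law of total variance give
$$(\operatorname{tr}A_i)^2\le J(\theta)\;\mathbb E\sum_a\Pi_a\|v_{ia}-\bar v\|^2=J(\theta)\big(V_i(1-\theta)+b_i\big),$$
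where
$$b_i=\mathbb E\sum_ap_{ia}(X)\,\|v_{ia}-\nabla f_i(X)\|^2=\frac{r_i}{\beta}\operatorname{tr}A_i .$$
Gaussian integration by parts shows that
$$\operatorname{tr}A_i=\mathbb E\langle\nabla f_i(X),g\rangle\le\mathbb Eh_i(g)\le r_i\sqrt{2\log q}.$$
By (3) and the choice of $\beta$, it follows that $\sum_ib_i\le\delta^2d$.

Sum over $i$, apply Cauchy–Schwarz once more, and use (11) and (14):
$$m\log q\ge\frac12\int_0^1\frac{(\operatorname{tr}A)^2}{\sum_i(V_i(t)+b_i)}\,dt\ge\frac d8\int_0^1\frac{dt}{20\delta(t+\delta)}\ge\frac d{160\,\delta}\log\frac1\delta .$$
Since $\delta=7\epsilon$ and $\epsilon\le1/140$, this proves Theorem 1(i). ∎

### 3.3 The Remaining Bounds

**Proof of Proposition 1.** We use the rank argument behind Welch's bound [17]. Normalize $h$ as in the proof of Theorem 1(i). Let $H$ be the fourth derivative of $\mu\mapsto\mathbb Eh(\mu+g)$ at $0$, viewed as a symmetric operator on $\mathbb R^d\otimes\mathbb R^d$. Each $h_i$ depends on at most $q-1$ linear forms, so $\operatorname{rank}H\le m(q-1)^2$.

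Differentiate the identity $\mathbb Eh(\sqrt t\,g)=\sqrt t\,\mathbb Eh(g)$ twice at $t=1$. By the heat equation,
$$\operatorname{tr}H=-\mathbb Eh(g)\le-d/2.$$
The degree-three Hermite component of $\nabla h(g)$ has squared norm $\|H\|_F^2/6$. By Lemma 2 and (6), this is at most
$$\mathbb E\|\nabla h(g)-g\|^2\le(\delta\sqrt d+\sqrt2)^2\le4\delta^2d.$$
Therefore $d^2/4\le\operatorname{rank}(H)\,\|H\|_F^2\le24\,m(q-1)^2\delta^2d$. ∎

**Proof of Proposition 2.** We may assume that $\epsilon=\operatorname{err}(W)\le1/140$, and normalize as in Lemma 2. Let $Q$ be the sum of the $j$ polytopes $P_i$ with the largest mean widths, and let $h_Q$ be its support function. Its diameter $D$ satisfies
$$D\ge\frac{\mathbb Eh_Q(g)}{\mathbb E\|g\|}\ge\frac j{2m}.$$
If $\delta\ge D/4$, the claim follows. Otherwise, translate $Q$ so that it contains $\pm Du/2$ for some unit vector $u$. For every unit vector $x$ and every $t>0$, convexity of $h-h_Q$ gives
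$$tD-2h_Q(x)\le\Delta_{tu}h_Q(x)\le\Delta_{tu}h(x)\le t^2+2\delta t .$$
Taking $t=D/4$ shows that $Q$ contains a ball of radius $D^2/32$.

Every proper face of $Q$ is a summand of a proper face of $P$. By Lemma 2, such a face has diameter at most $2\delta$. Thus $\partial Q$ is covered by at most $q^j$ balls of radius $2\delta$ centered at its vertices. Projecting onto a hyperplane and comparing volumes,
$$q^j(2\delta)^{d-1}\ge(D^2/32)^{d-1}.$$
This proves the first claim. For the second, take $j=\lceil d/\log q\rceil$. ∎

**The lower bound for sparse signals.** Let $K$ be the set of $s$-sparse vectors, and suppose $\operatorname{err}(W,K)\le\epsilon\le1/560$. Fix a set $J$ of $s$ coordinates and a unit vector $x$ supported in $J$. The decoder returns $\xi_S/N$, where $S$ indexes $s$ entries of $\xi$ of largest magnitude and $N=\|\xi_S\|$. We have
$$\|\xi_{J\setminus S}\|\le\|\xi_{S\setminus J}\|\le\epsilon N,$$
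and hence $\|\xi_J/N-x\|\le2\epsilon$. The design restricted to the coordinates in $J$ therefore has uniform error at most $4\epsilon$ on $\mathbb R^s$, and Theorem 1(i) applies. ∎
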